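# A Simple Derivation of the Projection for $l_{1,\infty}$ Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Learning jointly sparse models by projected gradient methods requires repeated projections onto the $l_{1,\infty}$ ball. Quattoni, Carreras, Collins and Darrell showed that one projection costs $O(n\log n)$ time and $O(n)$ memory for a matrix with $n$ non-zero entries. We give a short proof of this result by a change of basis. Once each row is sorted and written in the classical Helmert basis, the $l_{1,\infty}$ norm becomes a weighted $l_1$ norm. Since the basis is orthogonal, the whole projection is a single soft thresholding, and the threshold is given by an explicit formula.

## 1. Introduction

Regularization with the $l_1$ norm is a standard way to obtain sparse models. It combines well with projected gradient methods, because projecting onto the $l_1$ ball amounts to subtracting one constant from all magnitudes and stopping at zero (Duchi et al., 2008). This operation is known as soft thresholding.

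When several models should share a few features, a natural regularizer is the $l_{1,\infty}$ norm, which adds up the largest magnitudes of the rows of a parameter matrix (Turlach et al., 2005). Quattoni et al. (2009) proved that the corresponding projection takes $O(n\log n)$ time and $O(n)$ memory. This problem looks harder than the $l_1$ case. Each row is truncated at its own level, and the levels are implicit functions of a shared unknown.

In this paper we show that, on sorted rows, the $l_{1,\infty}$ projection is a weighted $l_1$ projection written in a different orthogonal basis. The resulting proof needs no truncation levels, no inverse functions and no analysis of their linear pieces. Rows that vanish require no separate treatment. The only fact we take from convex optimization is that the projection exists and is unique.

## 2. Previous Work

Quattoni et al. (2009) analyze a Lagrangian with four groups of multipliers. They show that the projection removes the same mass $\theta$ from the top of every row that survives. They then invert, for each row, the function that maps a truncation level to the mass removed. They find the intervals and slopes of these inverses, and merge the pieces to locate $\theta$.

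Later methods search for the same constant by root finding (Sra, 2012; Chau et al., 2018), active sets (Béjar et al., 2019), semismooth Newton steps (Chu et al., 2020) or heaps (Perez et al., 2023). Several of them use $l_1$ projections as a subroutine, with one projection for each row and each trial value of $\theta$. Our reduction produces a single weighted $l_1$ projection, whose radius is known.

The shortest derivation we know is that of Condat (2026, Section 3), who verifies optimality by Hölder's inequality instead of a Lagrangian. It keeps the inverse functions, so it must be followed by a method for solving an equation in their sum. This can be the piecewise analysis above or Condat's prune-and-search algorithm. The latter achieves the better bound $O(n)$, using five invariants and four further lemmas. We do not reprove that bound.

Our ingredients are classical. The Helmert basis comes from statistics (Lancaster, 1965). Restricting to sorted vectors is standard for symmetric norms (see, e.g., Davis, 2015). Finding a threshold from sorted partial sums is the usual method for the simplex and the $l_1$ ball (Held et al., 1974; Duchi et al., 2008), including the weighted case (Perez et al., 2020). The numbers that our algorithm sorts are the breakpoints of Quattoni et al. (2009, Appendix A). What we believe to be new is the observation that these breakpoints are orthogonal coordinates, and the proof that follows from it.

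## 3. The projection problem

For a real $d\times m$ matrix $X$, write $\|X\|^2=\sum_{i,j}X_{i,j}^2$ and $\|X\|_{1,\infty}=\sum_i\max_j|X_{i,j}|$. The projection of a matrix $A$ onto the ball of radius $C\ge0$ is the solution of

$$\mathbf{P}_{1,\infty}:\qquad \min_X\ \|X-A\|^2\quad\text{s.t.}\quad \|X\|_{1,\infty}\le C .$$

It exists and is unique, because the ball is compact and convex and the objective is strictly convex. As usual, arithmetic operations and comparisons have unit cost. We prove the following.

**Theorem 1 (Quattoni et al., 2009)** *The solution of $\mathrm{P}_{1,\infty}$ can be computed exactly in $O(n\log n)$ time and $O(n)$ memory, where $n=dm$. If matrices are stored as lists of non-zero entries, $n$ can be taken to be the number of non-zero entries of $A$.*

The solution is $0$ if $C=0$, and it is $A$ if $\|A\|_{1,\infty}\le C$. From now on we assume $0<C<\|A\|_{1,\infty}$. We write $t_+=\max(t,0)$.

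## 4. Projection by a Change of Basis

We first turn $\mathrm{P}_{1,\infty}$ into a weighted $l_1$ projection and solve it by thresholding. The second part of the section computes the threshold and counts the operations.

### 4.1. Characterization of the solution

Call a row $x$ *sorted* if $x_1\ge\dots\ge x_m\ge0$, and call a matrix sorted if all its rows are. Sign changes and permutations within rows preserve both distances and the ball, so we may assume that $A$ is sorted.

**Lemma 1** *The solution of $\mathrm{P}_{1,\infty}$ is sorted.*

*Proof:* Let $x$ and $a$ be corresponding rows of the solution and of $A$. Replacing $x_j$ by $|x_j|$ does not increase the distance to $a$. If $j<k$ and $x_j<x_k$, swapping these entries lowers the squared distance by $2(a_j-a_k)(x_k-x_j)\ge0$. Both operations preserve the $l_{1,\infty}$ norm, so by uniqueness neither can change the solution. □

We now change basis. For $x\in R^m$, with the convention $x_{m+1}=0$, define

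$$\hat x_k=x_1+\dots+x_k-k\,x_{k+1},\qquad k=1,\dots,m, \tag{1}$$

and put $\hat x_0=0$. Define the weights $w_k=\frac1{k(k+1)}$ for $k<m$, and $w_m=\frac1m$.

**Lemma 2** *The map $x\mapsto\hat x$ is a linear bijection of $R^m$, and*

$$\|x\|^2=\sum_k w_k\,\hat x_k^2, \tag{2}$$

$$x_1=\sum_k w_k\,\hat x_k, \tag{3}$$

$$\hat x_k-\hat x_{k-1}=k\,(x_k-x_{k+1}). \tag{4}$$

*In particular, $x$ is sorted if and only if $0\le\hat x_1\le\dots\le\hat x_m$.*

*Proof:* We have $\hat x_k=v_k\cdot x$ for the Helmert vectors

$$v_k=(\underbrace{1,\dots,1}_{k},-k,0,\dots,0)\quad(k<m),\qquad v_m=(1,\dots,1).$$

For $k<l$, the entries of $v_k$ sum to zero and $v_l$ equals $1$ on the support of $v_k$. Hence these vectors form an orthogonal basis. Since $\|v_k\|^2=1/w_k$, we get $x=\sum_k w_k\hat x_kv_k$. Taking squared lengths gives (2), and taking first entries gives (3). Equation (4) is immediate from (1). □

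The first entry of a sorted row is its maximum, so (3) turns the $l_\infty$ norm into a weighted $l_1$ norm. Let $\hat X$ denote the result of applying (1) to every row of $X$. By the two lemmas, $\mathrm{P}_{1,\infty}$ is equivalent to

$$\begin{aligned}
\mathbf{H}_{1}:\qquad \min_{\hat X}\quad&\sum_{i,k}w_k\,(\hat X_{i,k}-\hat A_{i,k})^2\\
\text{s.t.}\quad&\sum_{i,k}w_k\,\hat X_{i,k}\le C\\
&\forall i\quad 0\le\hat X_{i,1}\le\dots\le\hat X_{i,m}.
\end{aligned}$$

This is a weighted $l_1$ projection with additional order constraints. Soft thresholding preserves order, so it satisfies those constraints automatically.

**Lemma 3** *Suppose that $\theta\ge0$ satisfies*

$$\sum_{i,k}w_k\,(\hat A_{i,k}-\theta)_+=C. \tag{5}$$

*Then the solution $B$ of $\mathrm{P}_{1,\infty}$ is given by $\hat B_{i,k}=(\hat A_{i,k}-\theta)_+$.*

*Proof:* Define $\hat B$ by this formula. Its rows are non-negative and non-decreasing, like those of $\hat A$, so by (5) it is feasible for $\mathrm H_1$. For any real $r$, the parabola $(y-r)^2+2\theta y$ is minimized over $y\ge0$ at $y=(r-\theta)_+$. Apply this to each entry and sum with weights $w_k$. For every feasible $\hat X$ we obtain

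$$\|B-A\|^2+2\theta C\ \le\ \|X-A\|^2+2\theta\sum_{i,k}w_k\hat X_{i,k}\ \le\ \|X-A\|^2+2\theta C.\qquad\square$$

### 4.2. The projection algorithm

It remains to solve (5). List the $n$ pairs $(\hat A_{i,k},w_k)$ as $(r_1,u_1),\dots,(r_n,u_n)$, with $r_1\ge\dots\ge r_n$.

**Lemma 4** *Equation (5) has exactly one solution. It is positive and equals*

$$\theta=\max_{1\le q\le n}\ \frac{u_1r_1+\dots+u_qr_q-C}{u_1+\dots+u_q}. \tag{6}$$

*Proof:* Let $S_q=\sum_{t\le q}u_t(r_t-\theta)$. The positive terms come first, so the left side of (5) is $\max(0,S_1,\dots,S_n)$. As $C>0$, equation (5) holds if and only if $S_q\le C$ for all $q$, with equality for some $q$. Solving these inequalities for $\theta$ gives (6). By (3), the numerator for $q=n$ is $\|A\|_{1,\infty}-C>0$. □

The algorithm is as follows.

1. Take absolute values and sort each row of $A$.
2. Compute $\hat A$ from (4), moving left to right along each row.
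3. Sort the entries of $\hat A$ and compute $\theta$ from (6), using running sums.
4. Set $\hat B_{i,k}=(\hat A_{i,k}-\theta)_+$. Recover $B$ from (4), moving right to left from $B_{i,m+1}=0$.
5. Restore the original positions and signs.

*Proof of Theorem 1:* The output is correct by Lemmas 3 and 4. Merge sort performs the sorting in $O(n\log n)$ time and $O(n)$ memory, and all other work is linear.

For the sparse bound, note that setting $X_{i,j}=0$ wherever $A_{i,j}=0$ increases neither $\|X\|_{1,\infty}$ nor $\|X-A\|$. We may therefore delete those positions, along with any empty rows. The remaining rows can have different lengths, and each uses the transform and weights for its own length. The proofs are unchanged, since Lemmas 1 and 2 treat one row at a time, while Lemmas 3 and 4 only sum over entries. Step 1 is carried out by sorting the input list by row index and then by magnitude. □

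## 5. An Example

For $m=3$ the weights are $(\frac12,\frac16,\frac13)$. With $C=7$ and the matrix $A$ below, the maximum in (6) is attained at $q=5$, where $\theta=(13-7)/\frac32=4$. The algorithm computes

$$
\underbrace{\begin{pmatrix}6&4&1\\8&2&1\\1&1&1\end{pmatrix}}_{A}\to
\underbrace{\begin{pmatrix}2&8&11\\6&8&11\\0&0&3\end{pmatrix}}_{\hat A}\to
\underbrace{\begin{pmatrix}0&4&7\\2&4&7\\0&0&0\end{pmatrix}}_{\hat B}\to
\underbrace{\begin{pmatrix}3&3&1\\4&2&1\\0&0&0\end{pmatrix}}_{B}.
$$

The first two rows are truncated and lose mass $4$ each. The third row has mass less than $4$ and vanishes. This is the behavior described by Lemmas 1–3 of Quattoni et al. (2009). Our proof of Theorem 1 does not use those lemmas, and Appendix A derives all three from it.

## 6. Conclusion

We have proved the $O(n\log n)$ time and $O(n)$ memory bounds for the $l_{1,\infty}$ projection by reducing it to one soft thresholding. The reduction rests on two properties of the Helmert vectors. They are orthogonal, which keeps the objective separable, and they all begin with $1$, which makes the maximum of a sorted row a weighted sum of its coordinates. The reduction requires sorting the rows, and we leave open whether it can also shorten the linear-time argument of Condat (2026).

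## A. Appendix: Recovering the truncation levels

Here we deduce the characterization of Quattoni et al. (2009), including the uniqueness of the solution of their system $\mathrm M_{1,\infty}$. Let $g_i(\mu)=\sum_j(|A_{i,j}|-\mu)_+$ be the mass of row $i$ above level $\mu$.

**Corollary 1** *There is exactly one non-negative pair $(\boldsymbol\mu,\theta)$ such that $\sum_i\mu_i=C$ and, for every $i$,*

$$g_i(\mu_i)\le\theta,\quad\text{with equality if }\mu_i>0. \tag{7}$$

*The projection is $B_{i,j}=\operatorname{sign}(A_{i,j})\min(|A_{i,j}|,\mu_i)$, and $\mu_i=\max_j|B_{i,j}|$.*

*Proof:* We may assume that $A$ is sorted. The value $\theta=0$ is impossible, since (7) would force $\mu_i\ge A_{i,1}$ for all $i$, and hence $\sum_i\mu_i>C$.

Fix $\theta>0$ and let $a$ be row $i$ of $A$. The function $g_i$ is continuous, non-increasing and zero on $[a_1,\infty)$. Thus (7) has a solution $\mu_i\ge0$, and every solution is at most $a_1$. Take any solution and put $x_j=\min(a_j,\mu_i)$, so that $x$ is sorted and $x_1=\mu_i$. We claim that $\hat x_k=(\hat a_k-\theta)_+$ for every $k$.

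- If $a_{k+1}\ge\mu_i$, then $x_1=\dots=x_{k+1}$, so $\hat x_k=0$. Also $\hat a_k=g_i(a_{k+1})\le g_i(\mu_i)\le\theta$.
- If $a_{k+1}<\mu_i$, then $\mu_i>0$, so truncation removes mass $\theta$, all of it from the first $k$ entries. Hence $\hat x_k=\hat a_k-\theta$, which is non-negative because $x$ is sorted.

This proves the claim, and (3) now gives

$$\mu_i=\sum_k w_k\,(\hat A_{i,k}-\theta)_+ .$$

So $\theta$ determines $\boldsymbol\mu$, and the condition $\sum_i\mu_i=C$ is equation (5). By Lemma 4 it holds for exactly one $\theta>0$. For that value, the claim and Lemma 3 show that the truncated matrix is the projection. □
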